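# The Limits of Row-by-Row Projection as a Substitute for Semidefinite Projection

Claude

*Autonomous unpublished manuscript*

Mendoza, Raydan and Tarazaga obtain a positive semidefinite matrix without eigenvalue computations by alternating between symmetrization and independent projections of the rows. We determine, up to logarithmic factors, how closely this scheme can approximate the semidefinite cone of large order $n$ when diagonal dominance is replaced by arbitrary closed convex cones, one per row, that guarantee semidefiniteness. With diagonal dominance, the projection of a semidefinite matrix retains a fraction of order $n^{-1/2}$ of its Frobenius norm in the worst case. First, we show that no projection that preserves sparsity improves this order. Then we construct row cones that retain a fraction of order at least $n^{-1/4}$, and prove that no choice of row cones guarantees more than $O(n^{-1/4}\log n)$.

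KEY WORDS diagonally dominant matrices; matrix cones; semidefinite approximation; Dykstra's algorithm; lower bounds

## 1. Introduction

We study the family of nearness problems

$$\min \|X-A\|_F^2 \tag{1.1}$$

subject to

$$X\in S,\qquad x_i\in C_i\quad(1\le i\le n),$$

where $S$ is the space of real symmetric $n\times n$ matrices, $x_i$ is the $i$th row of $X$, and $C_1,\dots,C_n$ are closed convex cones in $\mathbb R^n$ that do not depend on $A$. We call the feasible set $K$ a *row cone*. It is *admissible* if all its members are positive semidefinite.

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $\|A\|_2$ for the spectral norm, $J$ for the matrix of ones, and $P_K(A)$ for the solution of (1.1). The letter $\kappa$ denotes a positive absolute constant that may change from line to line.

Mendoza, Raydan and Tarazaga [12] solved (1.1) for the conditions $x_{ii}\ge\sum_{j\ne i}|x_{ij}|$, which define the admissible cone $SDD^+$. They proposed it as an inexpensive substitute for the semidefinite cone, with two advantages: the rows are projected independently, and there is no fill-in. Faster variants appear in [13,14], and a statistical application in [10].

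Their outer iteration is Dykstra's algorithm, which converges to $P_K(A)$ for every choice of the cones $C_i$ [4]. We ask how much can be gained by a better choice.

We measure the quality of a closed convex cone $K$ of semidefinite matrices by

$$\gamma(K)=\min\{\|P_K(A)\|_F:\ A\succeq0,\ \|A\|_F=1\}.$$

For any closed convex cone,

$$\|P_K(A)\|_F=\max\{\langle A,X\rangle:\ X\in K,\ \|X\|_F\le1\}. \tag{1.2}$$

Thus $\gamma(K)$ is the cosine of the largest angle between a semidefinite matrix and $K$. The worst relative error of $P_K$ on semidefinite inputs is $(1-\gamma(K)^2)^{1/2}$. We also consider the spectral distance

$$\sigma(K)=\max\Big\{\min_{X\in K}\|A-X\|_2:\ A\succeq 0,\ a_{ii}\le1\text{ for all }i\Big\}.$$

Taking $X=0$ shows that $\sigma(K)\le n$.

The worst relative error is the maximum of $-\langle A,Y\rangle$ over $A\succeq0$ and $Y$ in the dual cone of $K$, both of Frobenius norm at most one. It therefore equals the normalized distance of Blekherman, Dey, Molinaro and Sun [2] for that dual cone. For diagonal dominance and $n\ge4$, Wang and Yoshise [21, Theorem 1] proved that this distance is $(n-2)/n$. Equivalently,

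$$\gamma(SDD^+)=\frac{2\sqrt{n-1}}{n}. \tag{1.3}$$

Classical extensions of diagonal dominance, such as $G$-functions [5], use only the moduli of the off-diagonal entries. We will see that convex row conditions with this property cannot improve (1.3).

General obstructions to approximating the semidefinite cone are due to Fawzi [7], for descriptions by linear inequalities, and to Song and Parrilo [16], for descriptions by small semidefinite blocks. They concern the dilation or the Gaussian width of the section of trace one. They do not settle our question, which concerns the angle and allows each $C_i$ to be arbitrarily complicated.

In Section 2 we show that $SDD^+$ is optimal up to constants among cones whose projection preserves sparsity. In Section 3 we show that, without this requirement, it can be beaten by a power of $n$. In Section 4 we prove that the new exponents are optimal among all admissible row cones. Table 1 collects these results, and Section 5 discusses their scope.

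Table 1. Bounds for all sufficiently large $n$

| Cone of semidefinite matrices | $\gamma(K)$ | $\sigma(K)$ |
|---|---|---|
| Any cone that preserves sparsity (Theorem 2.1) | $\le 3n^{-1/2}$ | $\ge (n-3)/4$ |
| The row cone of Theorem 3.1 | $\ge n^{-1/4}/\kappa$ | $\le\kappa\sqrt n$ |
| Any admissible row cone (Theorem 4.1) | $\le\kappa n^{-1/4}\log n$ | $\ge \sqrt n/(\kappa\log^2n)$ |

## 2. Projections that preserve sparsity

We say that $K$ *preserves sparsity* if, for all $A\in S$ and $i\neq j$, the condition $a_{ij}=0$ implies $P_K(A)_{ij}=0$. The cone $SDD^+$ has this property. The next lemma relates it to matrices that stay semidefinite when entries are deleted, a subject studied in [9].

**Lemma 2.1.** *Let $K$ be a closed convex cone of positive semidefinite matrices that preserves sparsity. Then $\langle J,X\rangle\le3\operatorname{tr}X$ for every $X\in K$.*

*Proof*

Let $X'$ be obtained from $X\in K$ by setting one symmetric pair of off-diagonal entries to zero, and let $Y=P_K(X')$. Since $Y$ also vanishes at that pair, $X-X'$ is orthogonal to $X'-Y$. The optimality condition for the projection gives

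$$0\ge\langle X'-Y,X-Y\rangle=\|X'-Y\|_F^2 .$$

Hence $X'\in K$. By repetition, we may delete any set of symmetric pairs.

Given $s\in\{-1,1\}^n$, keep only the off-diagonal entries with $s_is_jx_{ij}<0$. The resulting quadratic form is nonnegative at $s$, so the moduli of the kept entries add up to at most $\operatorname{tr}X$. Each nonzero off-diagonal entry is kept for half of the vectors $s$. Averaging gives $\sum_{i\ne j}|x_{ij}|\le2\operatorname{tr}X$. ■

**Theorem 2.1.** *Let $n\ge4$.*

1. *If $K$ is as in Lemma 2.1, then $\gamma(K)\le3/\sqrt n$ and $\sigma(K)\ge(n-3)/4$.*
2. *If $K$ is an admissible row cone and each $C_i$ is invariant under sign changes of its off-diagonal coordinates, then $\gamma(K)\le\gamma(SDD^+)$.*

*Proof*

For (1), use (1.2) with $A=J/n$, Lemma 2.1 and $\operatorname{tr}X\le\sqrt n\|X\|_F$. Moreover, if $X\in K$ and $\|J-X\|_2=s$, then

$$n^2-ns\le\langle J,X\rangle\le3(n+ns),$$

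so $s\ge(n-3)/4$.

For (2), replacing each off-diagonal entry of $X\in K$ by $-|x_{ij}|$ gives another member of $K$. Evaluating its quadratic form at the vector of ones gives $\sum_{i\ne j}|x_{ij}|\le\operatorname{tr}X$. Thus $K$ lies in the half-space $\langle2I-J,X\rangle\ge0$, whose distance from $J/n$ is $(n-2)/n$. Now compare with (1.3). ■

## 3. A row cone that improves on diagonal dominance

In a symmetric matrix, rows $i$ and $j$ share the entry $x_{ij}$. We use very small shared entries to copy a whole block of order about $\sqrt n$ into a single row, where its semidefiniteness can be imposed.

Sums of small semidefinite blocks are the matrices of bounded factor width of [3], and the choice of blocks from a design follows [2]. Sending each number through one intermediate row is analogous to two-phase routing [19].

Let $n\ge400$ and $b=\lfloor\sqrt n/5\rfloor$. A *block system* is a list of at most $n/2$ nonempty subsets of $\{1,\dots,n\}$, called blocks, such that:

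- each block has at most $b$ elements;
- each index belongs to at most $b$ blocks;
- two blocks in the list have at most one common element.

A *message* is a triple $(B,i,j)$, where $B$ is a block, $i,j\in B$ and $i\le j$. The following algorithm assigns a *checker* $c(B)$ to each block and a *relay* $\rho(B,i,j)$ to each message.

**Algorithm 3.1.** *Given a block system, mark every pair of distinct indices contained in a block.*

*Step 1. Choose distinct indices $c(B)\notin B$, one for each block.*

*Step 2. For each message $(B,i,j)$ in turn, choose an index $\rho\notin\{i,c(B)\}$ that has been a relay fewer than $2b^2$ times and for which $\{i,\rho\}$ and $\{\rho,c(B)\}$ are unmarked. Set $\rho(B,i,j)=\rho$ and mark these two pairs.*

**Lemma 3.1.** *Every choice required by Algorithm 3.1 can be made.*

*Proof*

In Step 1 at most $n/2+b<n$ indices are excluded.

There are at most $nb^2/2$ messages, so at most $n/4$ indices ever reach the limit of $2b^2$ uses as a relay. An index belongs to at most $b^2$ initially marked pairs. It belongs to at most $b^2$ further marked pairs as the index $i$ of a message, at most $b^2$ as a checker, and at most $4b^2$ as a relay. Therefore each choice in Step 2 excludes at most

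$$n/4+14b^2+2\le n/4+16n/25<n$$

indices. ■

Fix $\delta>0$, and let $O_i$ be the set of indices $j\ne i$ that share no block with $i$. We impose the following conditions on $X$.

**(a)** For each message $(B,i,j)$ with $i<j$ and relay $\rho$, we require $x_{i\rho}=\delta x_{ij}$.

**(b)** For each message $(B,i,j)$ with relay $\rho$, we require $x_{\rho i}=x_{\rho,c(B)}$.

**(c)** For each block $B$, we require $Z_B\succeq0$, where $Z_B$ is the symmetric matrix supported on $B\times B$ with entries
$$(Z_B)_{ij}=\delta^{-1}x_{c(B),\rho(B,i,j)}\qquad(i,j\in B,\ i\le j).$$

**(d)** For each $i$, we require
$$x_{ii}\ge\delta^{-1}\sum_{B\ni i}x_{i,\rho(B,i,i)}+\sum_{j\in O_i}|x_{ij}| .$$

Each condition is closed, convex and homogeneous, and involves only one row. Together with symmetry, they define a row cone $K_\delta$. If there are no blocks, this cone is $SDD^+$.

A small example shows the mechanism, although it is below the size assumed in Lemma 3.1. Take $n=6$, the single block $\{1,2\}$, checker $3$ and relays $4,5,6$. Row 1 imposes $x_{15}=\delta x_{12}$. The relays impose $x_{41}=x_{43}$, $x_{51}=x_{53}$ and $x_{62}=x_{63}$. Row 3 imposes

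$$\begin{pmatrix}x_{34}&x_{35}\\x_{35}&x_{36}\end{pmatrix}\succeq0 .$$

Condition (d) reserves $x_{14}/\delta$ and $x_{26}/\delta$ from the first two diagonal entries. Every fixed semidefinite matrix supported on the leading $2\times2$ block is then within $O(\delta)$ of the cone, whether or not it is diagonally dominant.

**Lemma 3.2.** *The cone $K_\delta$ is admissible. Moreover, let $Z=\sum_BZ_B$, where each $Z_B$ is any positive semidefinite matrix supported on $B\times B$. Then $Z+\Delta\in K_\delta$ for some $\Delta\succeq0$ with $\operatorname{tr}\Delta\le4b\delta\operatorname{tr}Z$.*

*Proof*

Let $X\in K_\delta$ and define $Z_B$ by (c). Symmetry and (b) give $(Z_B)_{ij}=\delta^{-1}x_{i,\rho(B,i,j)}$ for $i\le j$ in $B$. By (a), this equals $x_{ij}$ when $i<j$.

Each pair belongs to at most one block. Hence the off-diagonal entries of $X-\sum_BZ_B$ are $x_{ij}$ for $j\in O_i$ and zero otherwise. By (d), this difference belongs to $SDD^+$. Therefore $X\succeq0$.

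Conversely, let the matrices $Z_B$ be given. For each message $(B,i,j)$, place the value $\delta(Z_B)_{ij}$ symmetrically at its two marked pairs in $\Delta$. Set the other off-diagonal entries to zero, and set $\Delta_{ii}=\sum_{j\ne i}|\Delta_{ij}|$. Then $\Delta\succeq0$.

The pairs used are distinct and none is contained in a block. Thus $Z+\Delta$ satisfies (a)–(c), and satisfies (d) with equality. Finally, $|(Z_B)_{ij}|\le((Z_B)_{ii}+(Z_B)_{jj})/2$ gives

$$\operatorname{tr}\Delta=4\delta\sum_B\sum_{i\le j}|(Z_B)_{ij}|\le4b\delta\operatorname{tr}Z .\qquad■$$

We now choose the blocks. By Bertrand's postulate there is a prime $q$ with $n/b\le q\le2n/b$. Identify the $n$ indices with distinct points of the strip $\{0,\dots,b-1\}\times\mathbb F_q$ in the plane $\mathbb F_q^2$.

Put $t=\lfloor b/4\rfloor$. The blocks are the nonempty intersections of our $n$ points with the lines of slopes $0,\dots,t-1$. There are at most $tq\le n/2$ such lines. Each meets the strip in $b$ points, each point lies on $t$ of them, and two of them meet at most once. We therefore have a block system.

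Let $A[B]$ denote the matrix that agrees with $A$ on $B\times B$ and is zero elsewhere.

**Lemma 3.3.** *For these blocks and every $A\succeq0$,*

$$A\preceq\frac qt\sum_BA[B]\preceq A+\frac{q^2}t\operatorname{diag}(a_{11},\dots,a_{nn}). \tag{3.1}$$

*Moreover, the sum $A_0$ of the matrices $A[B]$ over the blocks of slope zero satisfies $\|A\|_F^2\le q\|A_0\|_F^2$.*

*Proof*

Let $J_\theta$ be the matrix indexed by $\mathbb F_q^2$ whose entry is one when the two points lie on a common line of slope $\theta$, and zero otherwise. Then

$$J_\theta^2=qJ_\theta,\qquad J_\theta J=qJ,\qquad J_\theta J_{\theta'}=J\quad(\theta\ne\theta').$$

It follows that the matrices $J_\theta/q-J/q^2$ are mutually orthogonal projectors. Consequently,

$$N=\frac qt\sum_{\theta=0}^{t-1}J_\theta-J\qquad\text{satisfies}\qquad0\preceq N\preceq\frac{q^2}tI .$$

These inequalities remain true when $N$ is restricted to our $n$ points. The middle term of (3.1) is $A+A\circ N$, where $\circ$ is the entrywise product. The Schur product theorem gives (3.1).

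For the second claim, write $A=Y^TY$ and let $Y_B$ consist of the columns indexed by $B$. The blocks of slope zero form a partition into at most $q$ sets. Summing over these blocks,

$$\|A\|_F=\Big\|\sum_BY_BY_B^T\Big\|_F\le\sum_B\|A[B]\|_F\le\sqrt q\,\|A_0\|_F .\qquad■$$

**Theorem 3.1.** *For every $n\ge400$ there is an admissible row cone $K$ with*

$$\gamma(K)\ge n^{-1/4}/\kappa,\qquad\sigma(K)\le\kappa\sqrt n .$$

*Each $C_i$ is defined by polyhedral conditions and at most one linear matrix inequality, of order at most $\sqrt n/5$.*

*Proof*

Take $K=K_\delta$ with $\delta=1/(4bn^2)$. Both $q$ and $t$ are of order $\sqrt n$.

Let $A\succeq0$ and $\|A\|_F=1$. Apply Lemma 3.2 to $Z=A_0$. Then $\|\Delta\|_F\le\operatorname{tr}\Delta\le\|A_0\|_F$ and $\langle A,\Delta\rangle\ge0$. By (1.2) and Lemma 3.3,

$$\|P_K(A)\|_F\ge\frac{\langle A,A_0+\Delta\rangle}{\|A_0+\Delta\|_F}\ge\frac{\|A_0\|_F}2\ge\frac1{2\sqrt q}.$$

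Now let $A\succeq0$ have diagonal entries at most one. Apply Lemma 3.2 to $Z=(q/t)\sum_BA[B]$. Since $\operatorname{tr}Z=q\operatorname{tr}A\le n^2$, we have $\|\Delta\|_2\le1$. By (3.1), the matrix $X=Z+\Delta\in K$ satisfies

$$0\preceq X-A\preceq(q^2/t+1)I. \tag{3.2}$$

This proves the bound on $\sigma(K)$. ■

**Remark 1**

- By Theorem 2.1, fill-in is unavoidable for a cone of this quality when $n$ is large.
- The matrix $J$, which gave the bounds of Section 2, is no longer a bad input for $\gamma$. Indeed, (3.2) provides $X\in K$ with $\langle J,X\rangle\ge n^2$ and $\|X\|_F\le\kappa n$. Thus $P_K(J)$ retains a constant fraction of the norm of $J$. The bad inputs in the next section have rank slightly above $\sqrt n$.

## 4. A bound for every row cone

Throughout this section $K$ is an arbitrary admissible row cone, and

$$k=\lceil\sqrt n\log^2n\rceil,\qquad d=\beta k,\qquad p=2\log n .$$

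Here $\beta\ge16$ is an even absolute constant, chosen in Lemma 4.5, and $n$ is sufficiently large. In particular, $d\le n/4$. The constants in Lemmas 4.3 and 4.4 do not depend on $\beta$. We write $\Pi_F$ for the orthogonal projector onto a subspace $F$.

We will find a subspace of dimension $k$ on which every member of $K$ has only a fraction $O(k/n)$ of its trace. The proof uses the following known results.

**(T1)** A spherical harmonic $g$ of degree $2m$ satisfies $\|g\|_{L^p}\le(p-1)^m\|g\|_{L^2}$ for $p\ge2$, with respect to the uniform probability measure [1].

**(T2)** If $\xi$ is an $a$-Lipschitz function of a standard Gaussian vector, then $\|\xi-\mathbb E\xi\|_{L^p}\le\kappa a\sqrt p$. If the increments of one centered Gaussian process have variances at most those of another, then its expected supremum is no larger (Sudakov–Fernique). See [20].

**(T3)** An $r\times s$ standard Gaussian matrix has expected spectral norm at most $\sqrt r+\sqrt s$. If $r\ge s$, all its singular values are within $\sqrt s+a$ of $\sqrt r$, with probability at least $1-2e^{-a^2/2}$ [6].

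**(T4)** Let $T$ be an $r\times s$ matrix with centered, jointly Gaussian entries, and suppose that $\|\mathbb ET^TT\|_2$ and $\|\mathbb ETT^T\|_2$ are at most $v$. Then $\Pr(\|T\|_2\ge a)\le(r+s)e^{-a^2/(2v)}$ [17].

**(T5)** Independent positive semidefinite random matrices $W_l$ of order at most $n$ satisfy [18]

$$\mathbb E\Big\|\sum_lW_l\Big\|_2\le2\Big\|\sum_l\mathbb EW_l\Big\|_2+\kappa\log n\ \mathbb E\max_l\|W_l\|_2 .$$

### 4.1. Splitting the quadratic form by rows

The first lemma is an instance of the cone factorization principle of Yannakakis and of Gouveia, Parrilo and Thomas; see [8].

**Lemma 4.1.** *There are even Borel maps $\varphi_1,\dots,\varphi_n$ from the unit sphere of $\mathbb R^n$ to $\mathbb R^n$ such that, for all $X\in K$ and all unit vectors $u$,*

$$u^TXu=\sum_{i=1}^n\varphi_i(u)\cdot x_i,\qquad\varphi_i(u)\cdot x_i\ge0\quad(1\le i\le n).$$

*Proof*

Let $C_i'\subseteq C_i$ be the set of $i$th rows of members of $K$, and let $\mathcal C=C_1'\times\dots\times C_n'$. Then $K=S\cap\mathcal C$.

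Linear maps carry relative interiors onto relative interiors [15, Theorem 6.6]. Hence a relative interior point of $K$ is a relative interior point of $\mathcal C$. It follows that the dual of $K$ in $\mathbb R^{n\times n}$ is $S^\perp+\mathcal C^*$, with no closure needed [15, Corollary 16.4.2].

By admissibility, $uu^T$ belongs to this dual. Thus it is the symmetric part of some $\Phi\in\mathcal C^*$. Choose the one of least Frobenius norm and let $\varphi_i(u)$ be its rows. These depend only on $uu^T$ and satisfy the two displayed conditions.

The choice is Borel. Indeed, it is the pointwise limit, as $m\to\infty$, of the minimizers over $\mathcal C^*$ of $\|\Phi\|_F^2+m\|(\Phi+\Phi^T)/2-uu^T\|_F^2$, and these minimizers are continuous in $u$. ■

### 4.2. The contribution of one row

As $X$ varies, one row contributes nonnegative functions of $u$ that lie in a space of dimension at most $n$. We now study such functions on the unit sphere of $\mathbb R^d$.

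Hypercontractivity was used in [7,16] to bound the quadratic part of each factor in a factorization. We combine it with averaging over random subspaces, following Klartag and Regev [11]. The dimension bound then controls the parts of higher degree for all the functions of one row simultaneously.

For a bounded even Borel function $f$, let $f_m$ be its harmonic component of degree $2m$. Let $H$ be a uniformly random subspace of dimension $d/2$, and let $Rf(H)$ be the average of $f$ over the unit sphere of $H$. The next formula is classical.

**Lemma 4.2.** *We have $\mathbb E(Rf(H))^2=\sum_{m\ge0}\lambda_m^2\|f_m\|_{L^2}^2$, where*

$$\lambda_m^2=\prod_{j=0}^{m-1}\frac{2j+1}{d-1+2j}.$$

*Proof*

The left side is $\mathbb Ef(u)f(u')$, where, given $H$, the vectors $u,u'$ are independent and uniform on its unit sphere. By the Funk–Hecke formula, the identity holds with $\lambda_m^2$ equal to the mean of the normalized Gegenbauer polynomial

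$${}_2F_1\big(-m,\ m+\tfrac d2-1;\ \tfrac{d-1}2;\ 1-(u\cdot u')^2\big).$$

The $j$th moment of $1-(u\cdot u')^2$ is $(\frac d4-\frac12)_j/(\frac d4)_j$, in rising factorial notation. Taking expectations term by term and applying the Pfaff–Saalschütz summation gives

$${}_3F_2\big(-m,\ m+\tfrac d2-1,\ \tfrac d4-\tfrac12;\ \tfrac{d-1}2,\ \tfrac d4;\ 1\big)=\frac{(1/2)_m}{((d-1)/2)_m}.\qquad■$$

Fix a space $U$ of bounded even Borel functions with $\dim U\le n$, and put

$$\mathcal F=\{f\in U+\mathbb R:\ 0\le f\le n^2,\ \mathbb Ef=1\}.$$

For $f\in\mathcal F$, write $f_1(u)=d\,u^TM_fu$, where $M_f$ is symmetric with trace zero. Define

$$\mathcal M=\{M_f:f\in\mathcal F\},\qquad h(Y)=\sup_{M\in\mathcal M}\langle M,Y\rangle .$$

The set $\mathcal M$ contains zero and spans a space of dimension at most $n$. The function $h$ is nonnegative, convex and positively homogeneous.

**Lemma 4.3.** *Every $M\in\mathcal M$ satisfies $\|M\|_F\le\kappa\log n$. If $G$ is a $d\times d$ standard Gaussian matrix, then $\mathbb Eh(G)\le\kappa\sqrt d$.*

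*Proof*

Let $p'$ be the exponent conjugate to $p$. For $f\in\mathcal F$ we have $\|f\|_{L^{p'}}\le n^{2/p}=e$. Applying Hölder's inequality and (T1) to $\|f_m\|_{L^2}^2=\mathbb Eff_m$ gives

$$\|f_m\|_{L^2}\le e(2\log n)^m. \tag{4.1}$$

Since $\|f_1\|_{L^2}^2=\frac{2d}{d+2}\|M_f\|_F^2$, the first claim follows.

Suppose that $g$ ranges over functions of $L^2$ norm at most $a$, in a space of dimension at most $n$ whose members have only even harmonic degrees $2m$ and higher. Expand $g$ in an orthonormal basis $(e_j)$ of that space. Cauchy–Schwarz, Lemma 4.2 and the monotonicity of $\lambda_m$ give

$$\mathbb E\sup_g|Rg(H)|\le a\Big(\sum_j\mathbb E(Re_j(H))^2\Big)^{1/2}\le a\sqrt n\,\lambda_m. \tag{4.2}$$

For $2\le m\le5$, apply (4.2) to $g=f_m$. By (4.1) and $d\ge\sqrt n\log^2n$, the resulting bound is

$$\kappa\sqrt n\,(\log n)^md^{-m/2}\le\kappa n^{1/2-m/4}\le\kappa .$$

Next apply (4.2) to $g=f-1-f_1-\dots-f_5$, whose $L^2$ norm is at most $n$. The bound is $n^{3/2}\lambda_6\le\kappa n^{3/2}d^{-3}\le\kappa$. Altogether,

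$$\mathbb E\sup_{f\in\mathcal F}|R(f-1-f_1)(H)|\le\kappa. \tag{4.3}$$

Put $Q=I-2\Pi_H$. Then $Rf_1(H)=2\langle M_f,\Pi_H\rangle=-\langle M_f,Q\rangle$. Since $Rf(H)\ge0$,

$$\langle M_f,Q\rangle\le1+|R(f-1-f_1)(H)| .$$

By (4.3), $\mathbb Eh(Q)\le\kappa$.

Let $G_0$ be the trace-zero symmetric part of $G$, so that $h(G)=h(G_0)$. Its law is that of $O\Lambda O^T$, where $\Lambda$ is diagonal and $O$ is an independent, uniformly distributed orthogonal matrix.

Since $d$ is even, the vertices of $\{y\in[-1,1]^d:\sum_j y_j=0\}$ are the sign vectors with $d/2$ entries of each sign. Thus $\Lambda/\|\Lambda\|_2$ is a convex combination of diagonal matrices with such entries. Conjugating any one of them by $O$ gives the law of $Q$. By convexity and (T3),

$$\mathbb Eh(G)\le\mathbb E\|G_0\|_2\ \mathbb Eh(Q)\le\kappa\sqrt d .\qquad■$$

We next replace $G$ by a semidefinite matrix of rank $k$. This step uses the dimension bound a second time.

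**Lemma 4.4.** *There is an absolute constant $\kappa_0$ such that a $d\times k$ standard Gaussian matrix $V$ satisfies*

$$\Pr\big(h(VV^T)>\kappa_0\sqrt{kd}\big)\le n^{-2}.$$

*Proof*

First let $T:\operatorname{span}\mathcal M\to\mathbb R^{d\times k}$ be a fixed linear map, and let $\|T\|$ be its operator norm with respect to the Frobenius norms. Let $Y$ be a $d\times k$ standard Gaussian matrix.

By Sudakov–Fernique and Lemma 4.3, the mean of $\sup_M\langle TM,Y\rangle$ is at most $\kappa\|T\|\sqrt d$. Its Lipschitz constant in $Y$ is at most $\kappa\|T\|\log n$. Since $\sqrt p\log n\le\sqrt d$, (T2) gives

$$\Big\|\sup_{M\in\mathcal M}\langle TM,Y\rangle\Big\|_{L^p}\le\kappa\|T\|\sqrt d. \tag{4.4}$$

Let $V'$ be an independent copy of $V$. Then $Y=(V+V')/\sqrt2$ and $Z=(V-V')/\sqrt2$ are independent standard Gaussian matrices. The mean $kI$ of $V'V'^T$ is orthogonal to $\mathcal M$. By Jensen's inequality,

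$$\|h(VV^T)\|_{L^p}\le\|h(VV^T-V'V'^T)\|_{L^p}=2\Big\|\sup_M\operatorname{tr}(Y^TMZ)\Big\|_{L^p}. \tag{4.5}$$

Choose an orthonormal basis $M_1,\dots,M_r$ of $\operatorname{span}\mathcal M$, and set $W=\sum_jM_j^2$. Then $W\succeq0$ and $\operatorname{tr}W=r\le n$. Let $P$ be the spectral projector of $W$ for the eigenvalues greater than $\sqrt n$. Thus

$$\operatorname{rank}P\le\sqrt n,\qquad(I-P)W(I-P)\preceq\sqrt n\,I .$$

We split

$$\operatorname{tr}(Y^TMZ)=\langle MPY,Z\rangle+\langle(I-P)MZ,Y\rangle. \tag{4.6}$$

For the first term, the map $M\mapsto MPY$ has norm at most $\|PY\|_2$. By (T2) and (T3), the $L^p$ norm of this random variable is at most $\sqrt k+n^{1/4}+\kappa\sqrt p\le\kappa\sqrt k$.

For the second term, consider the map $T_Z:M\mapsto(I-P)MZ$. Let $z_1,\dots,z_k$ be the columns of $Z$, and let $T_l$ be the $d\times r$ matrix whose $j$th column is $(I-P)M_jz_l$. Then

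$$\|T_Z\|^2=\Big\|\sum_{l=1}^kT_l^TT_l\Big\|_2 .$$

The matrices $T_l$ are independent and Gaussian. The matrix $\mathbb ET_l^TT_l$ is the Gram matrix of the $(I-P)M_j$, so

$$\mathbb ET_l^TT_l\preceq I,\qquad\mathbb ET_lT_l^T=(I-P)W(I-P)\preceq\sqrt n\,I .$$

By (T4), a union bound and integration, $\mathbb E\max_l\|T_l\|_2^2\le\kappa\sqrt n\log n$. Hence (T5) gives

$$\mathbb E\|T_Z\|^2\le2k+\kappa\sqrt n\log^2n\le\kappa k .$$

The function $Z\mapsto\|T_Z\|$ is $1$-Lipschitz. By (T2), its $L^p$ norm is also at most $\kappa\sqrt k$.

Now apply (4.4) to the first term of (4.6) conditionally on $Y$, and to the second conditionally on $Z$. Together with (4.5), this gives $\|h(VV^T)\|_{L^p}\le\kappa\sqrt{kd}$. Markov's inequality completes the proof, because $e^{-p}=n^{-2}$. ■

### 4.3. The contribution of all rows

**Lemma 4.5.** *The constant $\beta$ can be chosen so that the following holds for all sufficiently large $n$. Let $D\subset\mathbb R^n$ be any subspace of dimension $d$, and let $F$ be a uniformly random $k$-dimensional subspace of $D$. With probability at least $1-2/n$,*

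$$\langle\Pi_F,X\rangle\le\tfrac12\langle\Pi_D,X\rangle\qquad\text{for all }X\in K. \tag{4.7}$$

*Proof*

Identify $D$ isometrically with $\mathbb R^d$. Let $U_i$ be spanned by the functions $u\mapsto\varphi_i(u)\cdot x_i$, for $X\in K$, on the unit sphere of $D$. By Lemma 4.1 these functions are bounded and even, and $\dim U_i\le n$. Let $\mathcal F_i$, $\mathcal M_i$ and $h_i$ be the corresponding objects of Section 4.2.

Take $F$ to be the range of a $d\times k$ standard Gaussian matrix $V$. By Lemma 4.4 and (T3), with probability at least $1-1/n-2e^{-d/32}\ge1-2/n$, both of the following hold:

- $h_i(VV^T)\le\kappa_0\sqrt{kd}$ for every $i$;
- all singular values of $V$ lie in $[\sqrt d/2,\,2\sqrt d]$.

Fix such a $V$. Let $X\in K$ and let $X_D$ be its compression to $D$. If $\operatorname{tr}X_D=0$, then $X_D=0$ and (4.7) holds for $X$. Otherwise scale $X$ so that $\operatorname{tr}X_D=d$.

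The functions $g_i(u)=\varphi_i(u)\cdot x_i$ satisfy $0\le g_i\le d$ and $\sum_i\mathbb Eg_i=1$. Set

$$w_i=\mathbb Eg_i+1/n,\qquad f^{(i)}=(g_i+1/n)/w_i .$$

Then $\sum_iw_i=2$. Also $0\le f^{(i)}\le dn+1\le n^2$, so $f^{(i)}\in\mathcal F_i$. Taking harmonic components of degree two in $u^TX_Du+1=\sum_iw_if^{(i)}(u)$, we obtain

$$X_D=I+d\sum_iw_iM^{(i)},\qquad M^{(i)}\in\mathcal M_i .$$

Since $X_D\succeq0$ and $VV^T\succeq(d/4)\Pi_F$,

$$\frac d4\langle\Pi_F,X\rangle\le\langle VV^T,X_D\rangle\le4kd+2d\kappa_0\sqrt{kd}.$$

Therefore $\langle\Pi_F,X\rangle\le(16/\beta+8\kappa_0/\sqrt\beta)\,d$. Choose $\beta$ so that the factor in parentheses is at most $1/2$. ■

We can now prove the main theorem.

**Theorem 4.1.** *There are absolute constants $\kappa$ and $n_0$ with the following property. For every $n\ge n_0$ and every admissible row cone $K$, there is an orthogonal projector $\Pi$ of rank $k=\lceil\sqrt n\log^2n\rceil$, with diagonal entries at most $2k/n$, such that*

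$$\langle\Pi,X\rangle\le\kappa\,\frac kn\operatorname{tr}X\qquad\text{for all }X\in K. \tag{4.8}$$

*Moreover,*

$$\gamma(K)\le\kappa\,n^{-1/4}\log n,\qquad\sigma(K)\ge\frac{\sqrt n}{\kappa\log^2n}.$$

*Proof*

Choose a uniformly random pair of subspaces $F\subset D\subset\mathbb R^n$ of dimensions $k$ and $d$. By Lemma 4.5, (4.7) fails with probability at most $2/n$. By Markov's inequality, outside a set of subspaces $F$ of probability at most $4/n$, it holds with conditional probability at least $1/2$ given $F$.

Each diagonal entry of $\Pi_F$ is the squared length of a random projection of a unit vector. It exceeds $2k/n$ with probability at most $2e^{-k/\kappa}$ [20, Section 5.3]. For large $n$ we can therefore fix an $F$ for which all diagonal entries are at most $2k/n$ and (4.7) holds for at least half of the subspaces $D\supset F$. Put $\Pi=\Pi_F$.

Let $X\in K$. The random variable $\langle\Pi_D-\Pi,X\rangle$ is nonnegative. By (4.7), it is at least $\langle\Pi,X\rangle$ with probability at least $1/2$. Given $F$, the subspace $D\cap F^\perp$ is uniformly distributed in $F^\perp$, so

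$$\tfrac12\langle\Pi,X\rangle\le\mathbb E\langle\Pi_D-\Pi,X\rangle=\frac{d-k}{n-k}\langle I-\Pi,X\rangle\le\frac dn\operatorname{tr}X .$$

This is (4.8) with the constant $2\beta$.

Now use (1.2) with $A=\Pi/\sqrt k$. Since $\operatorname{tr}X\le\sqrt n\|X\|_F$, we get $\gamma(K)\le2\beta\sqrt{k/n}$.

Finally, $A=\frac n{2k}\Pi$ is positive semidefinite with diagonal entries at most one. If $X\in K$ and $\|A-X\|_2=s$, then

$$\frac n2-ks\le\langle\Pi,X\rangle\le\frac{2d}n\Big(\frac n2+ns\Big).$$

Hence $s\ge(n/2-d)/(k+2d)\ge n/(12d)$, which gives the bound on $\sigma(K)$. ■

## 5. Concluding remarks

Theorems 3.1 and 4.1 determine both optimal exponents. Over all admissible row cones of order $n$,

$$\sup_K\gamma(K)=n^{-1/4+o(1)},\qquad\inf_K\sigma(K)=n^{1/2+o(1)} .$$

The two advantages of the method of [12] thus have different costs. Preserving sparsity forces $\gamma(K)=O(n^{-1/2})$, and by (1.3) diagonal dominance is within a factor $3/2+o(1)$ of the best such cone. Treating the rows independently allows the order $n^{-1/4}$. Even so, for every sequence of admissible row cones, the worst relative Frobenius error tends to one. This holds however much work is spent on each row and however many cycles are performed, since it is a property of the feasible set.

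Theorem 3.1 is an asymptotic result about approximation, and we do not propose its cone for practical use. The constants are large, $\delta$ is of order $n^{-5/2}$, and we claim no convergence rate for Dykstra's algorithm on this cone. Also, the upper bound on $\sigma$ refers to the matrix in (3.2), which need not be the Frobenius projection.

We do not know whether the logarithmic factors in Theorem 4.1 can be removed. They enter through (4.1) and through the estimate of $\|T_Z\|$ in Lemma 4.4.
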